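# Federated Learning Under Arbitrary Client Availability: Foresight Is Worth a Factor log log N

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server must choose among the clients available now without knowing who will be available later. We determine what this costs when availability and communication constraints form an arbitrary sequence. The benchmark is the best algorithm that knows the entire sequence in advance. For a smooth nonconvex global objective with bounded gradient variance and heterogeneity, we find the benchmark's minimax error on every sequence, up to absolute constants.

We then give an online algorithm for time-varying caps, and more generally for matroid constraints. With $N$ clients, it is within a factor $O(\log\log N)$ of the benchmark on every sequence, provided the population is large or the gradient noise is at least comparable to the heterogeneity. No online algorithm achieves a factor of smaller order. Outside these regimes the factor gains a logarithmic term, which cannot be removed. When every client loss is smooth, a multilevel version of the algorithm matches the corresponding benchmark up to polylogarithmic factors.

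## 1 Introduction

In federated learning (FL), a server trains a model by repeatedly contacting a few clients [2]. Clients come and go, and the number that can be contacted changes over time. Ribero, Vikalo and de Veciana [1] asked how to select clients when the availability process is unknown. Their algorithm F3AST greedily decreases a variance proxy such as $H(r)=\sum_k p_k^2/r_k$, where $p_k$ is the weight of client $k$ and $r_k$ its participation rate. For Markovian availability, the rates converge to the best feasible ones.

That guarantee is asymptotic, assumes stationarity, and concerns a proxy. The underlying question is stronger: *can a server that knows nothing about future availability train as good a model as a server that knows everything?*

An example suggests that it cannot. Let $N=10^8$ equally weighted clients hold gradients whose noise and spread are of order one. In round 1 everyone is available, but only $10^4$ clients may be selected. In round 2 there is no cap, but a random set $U$ of $10^6$ clients has left. A clairvoyant server spends round 1 on $U$ and estimates the mean gradient with squared error of order $10^{-8}$. An online server reaches about $100$ members of $U$, and its error is of order $10^{-6}$. The loss in a single gradient estimate can thus be polynomial in $N$.

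Training needs many estimates, however, so the online server can spend several of the clairvoyant's opportunities on each one. We show that each additional opportunity takes a *square root* of the loss.

**The main contribution of this paper: The price of selecting clients online.** Our online algorithm is within a factor $O(\log\log N)$ of the best clairvoyant algorithm on every sequence, in the two regimes named in the abstract (Theorem 3.5). This order is optimal (Theorem 3.6). The comparison is between training errors at the same finite deadline and under the same communication constraints.

**The minimax error of every sequence.** The comparison requires a lower bound that is tight for each individual sequence. Theorem 3.4 gives one for arbitrary feasible sets and all randomized algorithms, including those with local steps and data-dependent selection. Theorem 3.7 extends the comparison to smooth client losses. For Markovian availability, the minimax error is governed by $\min_r\sum_kp_k^2/r_k$, whatever the correlations between clients (Corollary 4.1).

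## 2 Background and Related Work

### 2.1 Federated Learning

The objective is $F=\sum_{k=1}^Np_kF_k$, where $F_k$ is the loss of client $k$ and $\sum_kp_k=1$. We take $0<p_k\le1/2$. Unlike the analysis in [1], ours does not assume convexity. The *error* of an output $\hat w$ is $\mathbb E\|\nabla F(\hat w)\|^2$.

**Client availability.** Convergence under irregular participation is known with bounded absences [4], balanced participation over windows [5], unknown fixed probabilities [6], and nonstationary independent availability [7]. Even [8] gives hitting-time bounds for Markovian sampling. These works take the participants as given.

The closest predecessor of Theorem 3.4 is due to Tyurin [9]. For arbitrary worker speeds, he characterizes nonconvex complexity by counting the time windows in which an accurate gradient can be assembled, and we use the same counting principle. His results concern zero-respecting algorithms, with identical or arbitrarily different data and no selection constraint. The gap between those two data models is studied in [10].

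Our lower bounds use gated chains [11, 12]. Peng, Tang and Jia [13] spread each hidden direction of such a chain over the components of a finite sum, and our hard function has the same architecture. Here the hiding distribution is derived from the availability sequence by duality. The links also have different lengths, and heterogeneity stays bounded along the whole chain.

### 2.2 Client sampling and averaging

Greedy descent on $H$ comes from F3AST, which builds on gradient scheduling [3]. Minimizing $H$ once is an online harmonic-welfare problem, for which the competitive ratio is polynomial [14, 15]. Water-filling is minimax optimal for a broad class of symmetric objectives [16].

From this literature we borrow the uniform reserve [17], the first-order comparison of a greedy allocation with an arbitrary one [15, 17], and nested hard instances [18]. The repeated square-root improvement, and the resulting $\log\log N$ price for learning, appear to be new. Our multilevel estimator follows SPIDER [20] and nested variance reduction [21].

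## 3 Methods

We first define the benchmark and a quantity that measures an availability sequence. We then present the algorithm and its guarantees. Proofs are in the appendix. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 3.1 Preliminaries

**Communication constraints and client availability.** Round $t$ has a family $C_t$ of feasible client sets, which contains $\emptyset$ and is closed under taking subsets. Its union $A_t$ is the set of available clients. The sequence $(C_t)$ is arbitrary and fixed in advance. The main example is a *cap*, $C_t=\{S\subseteq A_t:|S|\le K_t\}$.

In round $t$ the server selects $S_t\in C_t$, and each selected client makes at most $E$ stochastic gradient queries. A query may depend on all earlier rounds, on shared randomness, and on that client's earlier answers in the round. An *online* algorithm knows only $C_1,\dots,C_t$ in round $t$. A *clairvoyant* algorithm knows the entire sequence. Both know $p$ and the parameters below.

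**Assumption 1.** $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$. Each $F_k$ is differentiable, with $\|\nabla F_k(w)-\nabla F(w)\|\le\zeta$ for all $w$. A query returns an unbiased estimate of $\nabla F_k(w)$, using fresh randomness, with variance at most $\sigma^2$. The dimension is arbitrary.

Let $\mathrm{OPT}_T$ be the infimum, over clairvoyant algorithms, of the worst-case error after $T$ rounds under Assumption 1. Write
$$s^2=\sigma^2/E,\qquad G^2=\zeta^2+s^2 .$$

The online guarantees use one more assumption.

**Assumption 2.** Each $C_t$ is the family of independent sets of a matroid.

This covers caps, hierarchical caps for base stations, and assignments of clients to compatible channels. Let $P_t=\operatorname{conv}\{\mathbf 1_S:S\in C_t\}$. We use Assumption 2 only through the rounding theorem of [19]: for every $r\in P_t$ there is a random $S\in C_t$ with
$$\Pr(k\in S)=r_k,\qquad \Pr(k,l\in S)\le r_kr_l\quad(k\ne l).\tag{1}$$

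**Averaging in a window.** Suppose the clients hold vectors $a_k$ within distance $\zeta$ of $\bar a=\sum_kp_ka_k$. Each time client $k$ is selected, it sends an independent unbiased *report* of $a_k$ with variance at most $s^2$. A *window* is an interval of rounds.

**Definition 3.1.** A *design* for a window $W$ is a finitely supported random pair $(n,c)$. The counts are $n=\sum_{t\in W}\mathbf 1_{S_t}$ with $S_t\in C_t$. The weights $c\in\mathbb R^N$ sum to one and vanish where $n_k=0$. Put
$$Q_\Sigma(n,c)=c^\top\Sigma c+s^2\sum_{k:n_k>0}\frac{c_k^2}{n_k},\qquad \mathcal M_\zeta=\{\Sigma\succeq0:\ \Sigma p=0,\ \Sigma_{kk}\le\zeta^2\ \forall k\}.$$
The *risk* of a design is $\max_{\Sigma\in\mathcal M_\zeta}\mathbb E\,Q_\Sigma(n,c)$. Let $V_\zeta(W)$ be the infimum of the risk, or $\infty$ if there is no design. The window is *$\varepsilon$-good* if $V_\zeta(W)\le\varepsilon$.

A design estimates $\bar a$ by giving weight $c_k$ to the mean report of client $k$. Its mean squared error is at most its risk, because the Gram matrix of the vectors $a_k-\bar a$ lies in $\mathcal M_\zeta$.

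**Definition 3.2.** Let $J_T(\varepsilon)$ be the largest number of disjoint $\varepsilon$-good windows in $\{1,\dots,T\}$, and set
$$\mathcal E_T=\min\{\varepsilon>0:\ (J_T(\varepsilon)+1)\,\varepsilon\ge L\Delta\}.$$

The minimum exists because $J_T$ is bounded, nondecreasing and right-continuous.

### 3.2 Collect: Minimizing the sampling variance online

The routine Collect estimates $\bar a$. Given $\varepsilon$, let $\tau=10^6\varepsilon$; we have not optimized constants. When $\zeta^2>4\tau$, the routine uses the potential
$$\Phi(n)=\sum_kp_k^2\left(\frac{s^2}{n_k+\alpha_k}+\frac{\zeta^2}{e^{n_k}-1+\beta_k}\right),\qquad \alpha_k=\frac{p_ks^2}{\zeta\sqrt\tau},\quad \beta_k=\min\Big\{1,\frac{p_k\zeta}{\sqrt\tau}\Big\}.$$
Here $n_k$ is the expected number of selections of client $k$. The first term is the proxy $H$, shifted, and is omitted if $s=0$. The second accounts for the chance that a client is missed. The shifts bound the cost of giving up on a client.

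> **Algorithm 1: Collect$(\zeta,\varepsilon)$**
>
> 1. Select a largest feasible set in each round until at least $\max\{1,s^2/\tau\}$ reports have arrived. Let $g_0$ be their mean. If $\zeta^2\le4\tau$, return $g_0$.
> 2. Set $n=0$. While $\Phi(n)>\tau/2$, use the next round $t$ as follows.
>    - Choose $r_t$ minimizing $\Phi(n+r)$ over $r\in\frac12P_t+\frac1{2N}\mathbf 1_{A_t}\subseteq P_t$.
>    - Draw $S_t$ from $r_t$ as in (1), independently of the past.
>    - Set $n\leftarrow n+r_t$.
> 3. Let $I_k$ indicate that client $k$ was selected in step 2, and let $\bar g_k$ be its mean report there. With $\theta_k=1-\prod_t(1-r_{t,k})$ and $\mathcal K=\{k:n_k\ge\alpha_k,\ e^{n_k}-1\ge\beta_k\}$, return
> $$\hat g=g_0+\sum_{k\in\mathcal K}\frac{p_kI_k}{\theta_k}(\bar g_k-g_0).$$

The duration of a call depends on the sequence $(C_t)$, but not on the reports or the random draws. Define
$$R(\varepsilon)=\min\Big\{\frac{\zeta^2\|p\|_2^2}{\varepsilon},\frac{\zeta^2}{s^2}\Big\},\qquad \Lambda(\varepsilon)=\log\log\big(16+\min\{N,\zeta^2/\varepsilon\}\big)+\log\big(1+R(\varepsilon)\big),$$
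where $\zeta^2/0=\infty$.

**Lemma 3.3.** *Under Assumption 2, Collect has mean squared error at most $20\tau$. There is an integer $\bar\Lambda\lesssim\Lambda(\varepsilon)$, independent of the sequence, such that Collect has stopped once the rounds since its start contain $\bar\Lambda$ disjoint $\varepsilon$-good windows.*

#### 3.2.1 Optimality on every sequence

**Theorem 3.4 (Clairvoyant minimax error).** *There is an absolute constant $\kappa>0$ such that, for every sequence $(C_t)$ and every $T$,*
$$\kappa\min\{\mathcal E_T,G^2\}\le\mathrm{OPT}_T\le6\,\mathcal E_T .$$

The truncation at $G^2$ matters only for targets so coarse that a single report from a single client is accurate enough.

**Theorem 3.5 (Online selection).** *Under Assumptions 1 and 2, for each $\varepsilon>0$ there is an online algorithm with the following property. On every sequence, and for every $T$ with $\mathcal E_T\le\varepsilon$, it stops by round $T$ with*
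$$\mathbb E\|\nabla F(\hat w)\|^2\lesssim\Lambda(\varepsilon)\,\varepsilon .$$
*If $\varepsilon<\kappa G^2$, the same holds with $\mathrm{OPT}_T\le\varepsilon$ in place of $\mathcal E_T\le\varepsilon$.*

The algorithm is gradient descent with gradients supplied by Collect. We have $R(\varepsilon)\lesssim1$ if $\zeta^2\lesssim\sigma^2/E$, or if $\zeta^2\|p\|_2^2\lesssim\varepsilon$. For equal weights, the latter is the cross-device regime $N\gtrsim\zeta^2/\varepsilon$. In either case the price of being online is $O(\log\log N)$.

**Theorem 3.6 (The price is necessary).** *Let the weights be equal.*

*(a) Fix $L,\Delta,\sigma,E$ and $\zeta>0$. For every sufficiently small $\varepsilon$ there are $N=\varepsilon^{-2-o(1)}$, a horizon $T$, and a set of cap sequences with $R(\varepsilon)\le1$ and $\mathcal E_T\le\varepsilon$. On one of these sequences, any given online algorithm has worst-case error $\gtrsim\varepsilon\log\log N$ after $T$ rounds.*

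*(b) For $\sigma=0$ there are parameters with arbitrarily large $R=R(\varepsilon)$, and cap sequences with $\mathcal E_T\le\varepsilon<\kappa G^2$, for which the same conclusion holds with $\varepsilon\log R/\log\log R$.*

#### 3.2.2 Smooth client losses

Most FL analyses assume that every $F_k$ is $L$-smooth. Old gradients then remain informative, and the benchmark can be much smaller. Let $\mathrm{OPT}^\circ_T$ be the clairvoyant minimax error over this subclass of Assumption 1.

**Theorem 3.7.** *Fix $L,\Delta,\sigma,\zeta$ and $E\ge2$, with $G>0$. There is $\varepsilon_0>0$, depending only on these parameters, such that for every $\varepsilon\le\varepsilon_0$ an online algorithm has the following property. On every sequence satisfying Assumption 2, and for every $T$ with $\mathrm{OPT}^\circ_T\le\varepsilon$, it stops by round $T$. Its error on the subclass satisfies*
$$\mathbb E\|\nabla F(\hat w)\|^2\lesssim\varepsilon\,\Lambda(\varepsilon)^2\log^2(2+\zeta^2/\varepsilon)\lesssim\varepsilon\log^4(2+\zeta^2/\varepsilon).$$

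This algorithm applies Collect to gradient differences at dyadic distances. If it has not finished by round $T$, its own schedule yields a hard instance for every clairvoyant algorithm.

## 4 Markovian Availability

In the model of [1], $(C_t)$ is an irreducible finite Markov chain with stationary law $\pi$. The achievable participation rates form the region
$$\mathcal R=\sum_C\pi(C)\operatorname{conv}\{\mathbf 1_S:S\in C\}.$$
Suppose every client is sometimes available, and let $H^*=\min_{r\in\mathcal R}\sum_kp_k^2/r_k$.

**Corollary 4.1.** *Let $\sigma,\zeta>0$. Almost surely, as $T\to\infty$,*
$$\mathcal E_T=(1+o(1))\sqrt{\frac{L\Delta\,\sigma^2H^*}{E\,T}} .$$

By Theorem 3.4, $H^*$ therefore determines the minimax error up to absolute constants. For positively correlated availability, [1] switches to the larger proxy $\sum_kp_k/r_k$. The corollary shows that such correlation carries no asymptotic penalty beyond its effect on $\mathcal R$.

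## 5 Conclusion

Near-optimal client selection needs no statistical model of availability. For a smooth global objective and a large or noisy population, knowing the entire future is worth a factor $\Theta(\log\log N)$ in the worst case. We have not determined the exact price for smooth client losses, and a factor $\log\log R$ separates Theorems 3.5 and 3.6(b). Convex objectives and online selection beyond matroids remain open.

## References

1. M. Ribero, H. Vikalo, G. de Veciana. Federated learning under intermittent client availability and time-varying communication constraints. arXiv:2205.06730.
2. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
3. A. Stolyar. On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation. *Oper. Res.*, 2005.
4. X. Gu, K. Huang, J. Zhang, L. Huang. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS, 2021.
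5. S. Wang, M. Ji. A unified analysis of federated learning with arbitrary client participation. NeurIPS, 2022.
6. B. Ying, Z. Li, H. Yang. Exact and linear convergence for federated learning under arbitrary client participation is attainable. arXiv:2503.20117.
7. M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Resilience beyond stationary client unavailability. arXiv:2609.04763.
8. M. Even. Stochastic gradient descent under Markovian sampling schemes. ICML, 2023.
9. A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929.
10. A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483.
11. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
12. Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
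13. Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
14. S. Barman, A. Khan, A. Maiti. Universal and tight online algorithms for generalized-mean welfare. AAAI, 2022.
15. Z. Huang, C. S. Lee, X. Shu, Z. Wang. The long arm of Nashian allocation in online $p$-mean welfare maximization. arXiv:2504.13430.
16. S. Banerjee, R. Deo-Campo Vuong, R. Kleinberg. Water-filling is universally minimax optimal. arXiv:2603.26893.
17. S. Banerjee, V. Gkatzelis, A. Gorokh, B. Jin. Online Nash social welfare maximization with predictions. SODA, 2022.
18. R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC, 1990.
19. C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS, 2010.
20. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
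21. D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.
22. M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

## Appendix A: Notation and Definitions

We write $c(U)=\sum_{k\in U}c_k$, and $\mathbf e_k$ for the $k$th unit vector.

The lower bounds cut the rounds into consecutive, possibly empty, *blocks*. The *view* of a query by client $k$ in round $t$ is $\mathbf e_k+\sum_{t'}\mathbf 1_{S_{t'}}$, summed over the earlier rounds of the same block. The final output is treated as a query in the last block, and its view counts all selections in that block.

A count vector $n$ is *$(\Sigma,v)$-blind* if $Q_\Sigma(n,c)\ge v\,(\sum_kc_k)^2$ for every $c$ that vanishes where $n$ does. By scaling, it suffices to check this when $\sum_kc_k=1$.

## Appendix B: Proofs

### B.1 Proof of Lemma 3.3

**Accuracy.** We have $\mathbb E\|g_0-\bar a\|^2\le\zeta^2+\tau$, which settles the case $\zeta^2\le4\tau$.

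Otherwise the final $n$ has $\Phi(n)\le\tau/2$. A client outside $\mathcal K$ contributes at least $p_k\zeta\sqrt\tau/2$ to $\Phi(n)$. For a client in $\mathcal K$, deleting the shifts at most doubles its contribution. Hence
$$p(\mathcal K^c)\le\frac{\sqrt\tau}{\zeta},\qquad\sum_{k\in\mathcal K}p_k^2\Big(\frac{s^2}{n_k}+\frac{\zeta^2}{e^{n_k}-1}\Big)\le\tau.\tag{2}$$
Condition on $g_0$ and put $D=\zeta+\|g_0-\bar a\|$, so that $\|a_k-g_0\|\le D$. The mean squared error has three parts.

*Bias.* The bias is $-\sum_{k\notin\mathcal K}p_k(a_k-g_0)$, with squared norm at most $D^2\tau/\zeta^2$.

*Selection variance.* By (1) and independence across rounds, clients $k\ne l$ are both missed with probability at most $(1-\theta_k)(1-\theta_l)$. So the covariance matrix $\Gamma$ of $(I_k)$ has nonpositive off-diagonal entries. For every $z$, it follows that
$$z^\top\Gamma z\le z^\top\Gamma z+|z|^\top\Gamma|z|\le2\sum_k\Gamma_{kk}z_k^2 .$$
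Apply this to each coordinate of $\hat g$. Since $\theta_k\ge1-e^{-n_k}$, the selection variance is at most $2D^2\sum_{k\in\mathcal K}p_k^2(1/\theta_k-1)\le2D^2\tau/\zeta^2$.

*Report noise.* Let $M_k$ count the selections of client $k$ in step 2, and read $I_k/M_k$ as zero if $M_k=0$. Then
$$\mathbb E\frac1{1+M_k}=\int_0^1\mathbb E z^{M_k}\,dz\le\int_0^1e^{-n_k(1-z)}\,dz\le\frac1{n_k}.$$
Thus $\mathbb E[I_k/M_k]\le\min\{\theta_k,2/n_k\}$. Using the first bound if $n_k<1$ and the second otherwise gives $\mathbb E[I_k/M_k]/\theta_k^2\le6/n_k$. By (2), the noise contributes at most $6\tau$.

Finally $\mathbb ED^2\le4\zeta^2+2\tau\le4.5\zeta^2$, so the total is at most $20\tau$.

**What a good window offers.** Every design satisfies $\sum_kc_k^2/n_k\ge1/\sum_kn_k$. A good window therefore permits at least $\max\{1,s^2/\varepsilon\}$ reports, so step 1 is over by the end of the first good window. Assume from now on that $\zeta^2>4\tau$.

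For a design of risk $\varrho$, let $y$ be its expected counts and $q=\mathbb Ec$. Then
$$\zeta^2\|q-p\|_1^2\le4\varrho,\qquad\zeta^2\sum_k\operatorname{Var}c_k\le4\varrho,\qquad s^2\sum_{k:y_k>0}\frac{q_k^2}{y_k}\le\varrho.\tag{3}$$
For the first inequality, use the Gram matrix of the scalars $\frac\zeta2(z_k-\sum_lp_lz_l)$, where $z_k=\operatorname{sign}(q_k-p_k)$, and apply Jensen's inequality. For the second, use the Gram matrix of the vectors $\frac\zeta2(\mathbf e_k-p)$, for which $c^\top\Sigma c=\zeta^2\|c-p\|^2/4$. The third is Cauchy–Schwarz.

Also $q_k^2\le\Pr(c_k\ne0)\,\mathbb Ec_k^2\le y_k\mathbb Ec_k^2$. Hence $\operatorname{Var}c_k\ge q_k^2/(2y_k)$ when $0<y_k\le1/2$.

In a good window choose a design with $\varrho\le2\varepsilon$, and let $Z=\{k:q_k<p_k/2\}$. Since $p$ and $q$ both sum to one, $p(Z)\le\|q-p\|_1$. Therefore
$$\zeta\,p(Z)\le3\sqrt\varepsilon,\qquad s^2\sum_{k\notin Z}\frac{p_k^2}{y_k}\le8\varepsilon,\qquad\zeta^2\sum_{k\notin Z,\ y_k\le1/2}\frac{p_k^2}{y_k}\le64\varepsilon.\tag{4}$$

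Write $\Phi=\sum_i\nu_i/m_i$, with one index $i$ for each term. The denominator $m_i$ is $n_k+\alpha_k$ or $e^{n_k}-1+\beta_k$, and we put $y_i=y_k$. Each term is decreasing and convex, using $\beta_k\le1$, and $m_i'\ge1$.

Call a term *heavy* if it is the exponential term of a client $k\notin Z$ with $y_k>1/2$. Call all other terms *light*. For $k\in Z$, (4) gives $p_k\zeta\le\sqrt\tau$, so each of its terms equals $p_k\zeta\sqrt\tau$ at zero. Consequently
$$\sum_{\text{light}}\frac{\nu_i}{m_i(0)+y_i}\le6\sqrt{\varepsilon\tau}+72\varepsilon\le\frac\tau{100},\qquad\sum_{\text{heavy}}\frac{\nu_i}{m_i(0)+y_i}\le8\varepsilon R(\varepsilon).\tag{5}$$
The second sum is at most $2\zeta^2\|p\|_2^2$ because $y_k>1/2$, and at most $8\varepsilon\zeta^2/s^2$ by (4). With $A=\tau(1+R(\varepsilon))$, the two sums total at most $A/2$.

**Progress in a good window.** Suppose step 2 runs throughout a good window $W$. Let $\Phi^-$ and $\Phi^+$ be the potential before and after $W$. Let $n^t$ be the value of $n$ after round $t$, and $n^+$ its value after $W$. Write $y=\sum_{t\in W}y^t$ with $y^t\in P_t$.

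By convexity, optimality of $r_t$, and the fact that $-\nabla\Phi\ge0$ decreases coordinatewise,
$$\Phi(n^{t-1})-\Phi(n^t)\ge\langle-\nabla\Phi(n^t),r_t\rangle\ge\tfrac12\langle-\nabla\Phi(n^t),y^t\rangle\ge\tfrac12\langle-\nabla\Phi(n^+),y^t\rangle .$$
Summing over $W$, with $m_i$ and $m_i'$ evaluated at $n^+$, gives
$$\Phi^-\ge\sum_i\frac{\nu_i\,(m_i+y_im_i'/2)}{m_i^2}.\tag{6}$$
Now $m_i+y_im_i'/2\ge(m_i(0)+y_i)/2$. Cauchy–Schwarz and (5) yield the square-root inequality
$$(\Phi^+)^2\le\Big(\sum_i\frac{\nu_i(m_i(0)+y_i)}{m_i^2}\Big)\Big(\sum_i\frac{\nu_i}{m_i(0)+y_i}\Big)\le A\,\Phi^-.\tag{7}$$

For heavy terms, $m_i'\ge m_i$, so $m_i+y_im_i'/2\ge\frac54m_i$. Split $\Phi^+=X+Y$ into its heavy and light parts. Applying Cauchy–Schwarz only to the light terms of (6) gives
$$\Phi^-\ge\tfrac54X+50Y^2/\tau\ge\tfrac54\Phi^+-\tau/128 .$$
In particular,
$$\Phi^+>\tau/2\quad\Longrightarrow\quad\Phi^+\le\Phi^-/1.2.\tag{8}$$

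**Counting windows.** The potential never increases, and $\Phi(0)\le2\zeta^2$. The uniform reserve gives $n^+\ge y/(2N)$, so $\Phi^+\le NA$ by (5). After one good window in step 2, we thus have $\Phi/A\le\min\{N,\zeta^2/\varepsilon\}$.

By (7), another $\lceil\log_2\log_2(16+\min\{N,\zeta^2/\varepsilon\})\rceil$ good windows give $\Phi\le2A$. By (8), another $\lceil\log_{1.2}(4+4R(\varepsilon))\rceil$ give $\Phi\le\tau/2$. The resulting count $\bar\Lambda$ is nondecreasing in $\zeta$. ∎

### B.2 From blind views to hard objectives

**Lemma B.1 (Cutting).** *Let $0<v\le G^2/16$ and $\zeta'\le\zeta$. Suppose an interval contains at most $J$ disjoint windows with $V_{\zeta'}\le v$. Then it can be cut into at most $2J+1$ blocks, each with a matrix $\Sigma$ in $\mathcal M_{\zeta'}$ or $\mathcal M_{\min\{\zeta,4\sqrt v\}}$, so that every possible view in a block is $(\Sigma,v)$-blind. This includes an output at the end of the interval.*

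*Proof.* Repeatedly remove the shortest prefix with $V_{\zeta'}\le v$. This happens at most $J$ times. Split each prefix into two blocks: all its rounds but the last, and its last round. The remainder of the interval is the final block.

Every block $W$ other than these last rounds has $V_{\zeta'}(W)>v$. If $V_{\zeta'}(W)=\infty$, the only possible view is zero, which is blind. Otherwise, $\mathbb EQ_\Sigma$ is affine in $\Sigma$ and in the law of the design, and $\mathcal M_{\zeta'}$ is compact and convex. The minimax theorem [22] gives
$$V_{\zeta'}(W)=\max_{\Sigma\in\mathcal M_{\zeta'}}\ \inf_{(n,c)}Q_\Sigma(n,c).$$
A maximizer makes every feasible count vector of $W$ blind, and hence every view.

In a last-round block, each view is some $\mathbf e_k$. Use the Gram matrix of the vectors $\frac{\tilde\zeta}2(\mathbf e_k-p)$, where $\tilde\zeta=\min\{\zeta,4\sqrt v\}$. Since $p_k\le1/2$, we get $Q_\Sigma(\mathbf e_k,\mathbf e_k)\ge\tilde\zeta^2/16+s^2\ge v$. ∎

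**The construction.** Suppose rounds $1,\dots,T$ are cut into blocks $j=1,\dots,B$. Block $j$ has a matrix $\Sigma_j$ and a *length* $\ell_j\in\{1,2,4,\dots\}$, with
$$\sum_j\ell_j\le L\Delta/v.$$
We consider two cases.

- **Case I:** $\ell_j=1$ and $\Sigma_j\in\mathcal M_\zeta$ for all $j$.
- **Case II:** $\ell_j\le\max\{1,2\zeta/\sqrt v\}$ and $\Sigma_j\in\mathcal M_{\min\{\zeta,4\ell_j\sqrt v\}}$ for all $j$.

Insert empty blocks with zero matrices and intermediate lengths, so that adjacent lengths differ by a factor of at most two. This at most triples $\sum_j\ell_j$.

Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ that equals one up to $1/16$ and zero from $1/4$. On $\mathbb R^d$ put
$$\psi(y)=\chi(\|y\|^2),\qquad\varphi(y)=\psi(y/\rho)\,y .$$
The Jacobian of $\varphi$ has norm at most an absolute constant $\rho_0\ge1$, independent of $\rho$. Set $\rho=8\rho_0+4$. Then $\|\varphi\|\le\rho/2$, and $\varphi(y)=y$ for $\|y\|\le\rho/4$. The first two derivatives of $\psi$ and $\varphi$ are bounded independently of $d$. Since $\psi\ge0$ has bounded Hessian, $\|\nabla\psi\|^2\lesssim\psi$.

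Independently for each $j$, draw a *target* $u_j\sim\mathcal N(0,I_d/d)$ and independent *masks* $(b_{kj})_{k\le N}\sim\mathcal N(0,\Sigma_j\otimes I_d/(vd))$. Almost surely $\sum_kp_kb_{kj}=0$.

For $x=(x_1,\dots,x_B)\in(\mathbb R^d)^B$, write $y_j=x_j/\ell_j$. Define the gates $\psi_j=\psi(y_j-u_j)$, with $\psi_0=1$, and set
$$f(x)=\sum_j\ell_j\Big[\tfrac12\|y_j\|^2-\psi_{j-1}\big(\langle u_j,\varphi(y_j)\rangle+\rho\big)\Big],$$
$$f_k(x)=f(x)-\sum_j\ell_j\,\omega_j\,\langle b_{kj},\varphi(y_j)\rangle,\qquad\omega_j=\psi_{j-1}\prod_{i>j,\ \ell_i=\ell_j}(1-\psi_{i-1}).$$
Then $\sum_kp_kf_k=f$.

Each query draws fresh independent $\xi_1,\dots,\xi_B\sim\mathcal N(0,\sigma^2I_d/(vd))$. With $j$ the largest index in $\{1,\dots,B\}$ for which $\psi_{j-1}(x)>0$, client $k$ receives
$$\nabla f_k(x)-\nabla_x\big[\ell_j\psi_{j-1}\langle\xi_j,\varphi(y_j)\rangle\big].\tag{9}$$
This is unbiased and has variance $\lesssim\sigma^2/v$.

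Finally, let $F_k(w)=(\gamma^2L_0/L)\,f_k(Lw/(\gamma L_0))$, and multiply the answers (9) by $\gamma$. Here $L_0$ is a large absolute constant, and $\gamma/\sqrt v$ is a small absolute constant chosen afterwards.

The *truncated run* of an algorithm is the run in which queries in block $j$ are answered with $\psi_i$ replaced by the zero function for all $i\ge j$.

**Lemma B.2 (Barrier).** *There is an absolute $\kappa_1\in(0,1)$ with the following property. For any algorithm, let $P$ be the probability that every view in every block $j$ of its truncated run is $(\Sigma_j,v)$-blind. With probability at least $P-o(1)$, the instance satisfies Assumption 1 and the true output has $\|\nabla F(\hat w)\|^2\ge\kappa_1v$. In Case II, every $F_k$ is also $L$-smooth on this event. The $o(1)$ term vanishes as $d\to\infty$, uniformly over algorithms.*

*Proof.* With probability $1-o(1)$, all $j$ and $k$ satisfy $\|u_j\|\le2$ and $\|b_{kj}\|^2\le4(\Sigma_j)_{kk}/v$. Steps 1–3 assume this event.

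*Step 1: The global function.* The Hessian of $f$ is block tridiagonal with bounded blocks. Also $f(0)\le0$ and $f\ge-2\rho\sum_j\ell_j$. Hence $F$ is $L$-smooth, and its initial gap is at most $6\rho L_0\gamma^2\Delta/v\le\Delta$.

*Step 2: The masks.* Consider
$$h=\sum_jg_jP_jc_j,\qquad P_j=\prod_{i>j}(1-g_i),\qquad c_j=\langle a_j,\varphi(y_j)\rangle,\qquad\|a_j\|\le1 .$$
Each $g_j$ is either the constant one or a translate of $\psi$ in its own separate variable. We claim that $\|\nabla h\|\lesssim1$ and $\|\nabla^2h\|\lesssim1$, however many terms there are.

Think of independent trials with success probabilities $g_j$. Then $g_jP_j$ is the probability that $j$ is the last success, so $\sum_jg_jP_j\le1$. For $i<l$, put $P_{il}=\prod_{m>i,\,m\ne l}(1-g_m)$. Then $g_ig_lP_{il}$ is the probability that $i$ and $l$ are the last two successes, so $\sum_{i<l}g_ig_lP_{il}\le1$.

For fixed bounded $c_j$, the function $h$ is multilinear in the $g_j$, with $|\partial_ih|\lesssim P_i$ and $|\partial_i\partial_lh|\lesssim P_{il}$. Its gradient in the gate variables therefore has squared norm
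$$\lesssim\sum_iP_i^2\|\nabla g_i\|^2\lesssim\sum_ig_iP_i\le1 .$$
Its Hessian in those variables has bounded diagonal blocks. The off-diagonal part has squared Frobenius norm $\lesssim\sum_{i<l}g_ig_lP_{il}\le1$.

The first two derivatives in $y$ are bounded because $\sum_jg_jP_j\le1$. Differentiating along a unit direction in $y$ replaces the $c_j$ by other bounded numbers, so the gate-gradient bound also controls the mixed derivatives. This proves the claim.

Apply the claim to the terms of $f_k-f$ having a given length $\ell$. Their gate and $y$ variables are a linear function of $x$ of norm $\lesssim1/\ell$. If $\bar b_\ell$ is the largest norm of their masks, these terms have gradient $\lesssim\bar b_\ell$ and Hessian $\lesssim\bar b_\ell/\ell$.

In both cases $\sum_\ell\bar b_\ell\lesssim\zeta/\sqrt v$, by a geometric sum in Case II. In Case II we also have $\bar b_\ell\le8\ell$. Each $x_j$ occurs in the terms of at most two lengths, so in that case $\|\nabla^2f_k\|\lesssim1$. After scaling, the heterogeneity, variance and smoothness requirements all hold.

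*Step 3: No early stationary point.* Suppose $\psi_B(x)=0$, and let $j$ be the first index with $\psi_j(x)<1$. Then $\psi_{j-1}=1$ and $\|y_j-u_j\|>1/4$. For some $\lambda\ge0$,
$$\nabla_{x_j}f=y_j-D\varphi(y_j)^\top u_j-\lambda\nabla\psi(y_j-u_j).$$
If $\|y_j\|\le\rho/4$, this equals $(1+2\lambda|\chi'|)(y_j-u_j)$, which has norm above $1/4$. Otherwise $\|y_j-u_j\|\ge1$, the last term vanishes, and the norm is at least $\rho/4-2\rho_0=1$. Thus $\|\nabla F\|\ge\gamma/4$ at the corresponding point.

*Step 4: The gates stay closed.* Consider the truncated run. A query in block $j$ is independent of $u_i$ for $i>j$, so it has $\psi_i>0$ with probability $o(1)$.

Answers before block $j$ do not involve $u_j$ or the masks $b_{kj}$. In block $j$, truncation gives $\omega_j=\psi_{j-1}$. An answer to client $k$ then depends on $(u_j,b_{kj},\xi_j)$ only through $u_j+b_{kj}+\xi_j$. If $\psi_{j-1}(x)=0$, its gradient also vanishes and there is no dependence at all.

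Draw in advance the noise for each client's successive queries in block $j$. Fix a blind count vector $n$. Let $Y_n$ consist of the sums $u_j+b_{kj}+\xi_j$ for the first $En_k$ queries of each client $k$. Given $Y_n$, the target $u_j$ is Gaussian with covariance $\eta I_d/d$. Gaussian conditional means are linear, so
$$\eta=\min_c\Big[\Big(1-\sum_kc_k\Big)^2+\frac{Q_{\Sigma_j}(n,c)}v\Big]\ge\min_{z\in\mathbb R}\big[(1-z)^2+z^2\big]=\frac12,$$
where $c$ vanishes wherever $n$ does.

Fix a round, a client and a local query number, or fix the output. On the event that this query has view $n$, it agrees with a function of $Y_n$ and of variables independent of $(u_j,Y_n)$. To obtain that function, simulate the truncated run and return zero if the query requires an observation outside $Y_n$.

An isotropic Gaussian gives the most mass to a ball when the ball is centered at its mean. The probability that the query has view $n$ and $\|y_j-u_j\|<1/2$ is therefore at most $\Pr(\|\mathcal N(0,I_d)\|^2<d/2)=o(1)$.

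The numbers of blocks, queries and count vectors do not depend on $d$. By a union bound, with probability at least $P-o(1)$, every query in every block $j$ has $\psi_i=0$ for all $i\ge j$. Then $\nabla\psi_i=0$ there too, so the true and truncated runs coincide. The output has $\psi_B=0$, and Step 3 applies. ∎

If every possible view is blind, we can average over the instance and let $d\to\infty$. This gives $\mathrm{OPT}_T\ge\kappa_1v$ in Case I and $\mathrm{OPT}_T^\circ\ge\kappa_1v$ in Case II.

### B.3 Proofs of Theorems 3.4 and 3.5

Smoothness gives
$$F(w-g/L)\le F(w)-\frac{\|\nabla F(w)\|^2-\|g-\nabla F(w)\|^2}{2L}.$$
Take $J$ such steps from zero, using gradient estimates with mean squared error at most $\delta$. Output one of the $J$ query points uniformly at random. Then
$$\mathbb E\|\nabla F(\hat w)\|^2\le2L\Delta/J+\delta.\tag{10}$$
With no steps, $\|\nabla F(0)\|^2\le2L\Delta$. In both algorithms below, a report is the mean of $E$ stochastic gradients at the current point.

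**Clairvoyant upper bound.** Let $\varepsilon=\mathcal E_T$ and $J=J_T(\varepsilon)$. If $J=0$, then $L\Delta\le\varepsilon$ and we output zero. Otherwise $2J\ge L\Delta/\varepsilon$. Take one step in each good window, using a design of risk at most $2\varepsilon$. By (10), the error is at most $6\varepsilon$.

**Lower bound.** Assume $G>0$ and let $0<\varepsilon<\mathcal E_T$, so that $J_T(\varepsilon)+1<L\Delta/\varepsilon$. Put $v=\min\{\varepsilon/2,G^2/16\}$. Lemma B.1 with $\zeta'=\zeta$ gives at most $2J_T(\varepsilon)+1\le L\Delta/v$ blocks in which all views are blind. Case I of Lemma B.2 gives $\mathrm{OPT}_T\ge\kappa_1v$. Letting $\varepsilon\uparrow\mathcal E_T$ proves Theorem 3.4.

**Online upper bound.** Take $J=\lfloor L\Delta/(2\bar\Lambda\varepsilon)\rfloor$ steps, calling Collect$(\zeta,\varepsilon)$ for each. If $J=0$, the error is at most $2L\Delta\le4\bar\Lambda\varepsilon$.

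Otherwise (10) bounds the error by $8\bar\Lambda\varepsilon+20\tau$. If $\mathcal E_T\le\varepsilon$, then
$$J_T(\varepsilon)\ge L\Delta/\varepsilon-1\ge L\Delta/(2\varepsilon)\ge J\bar\Lambda .$$
List these disjoint good windows in order. By Lemma 3.3 and induction, call $i$ ends no later than window $i\bar\Lambda$. So the algorithm stops by round $T$.

Finally, $\mathrm{OPT}_T\le\varepsilon<\kappa G^2$ implies $\mathcal E_T\le\varepsilon/\kappa$. Run the algorithm with input $\varepsilon/\kappa$, and use that $\Lambda$ is nonincreasing. ∎

### B.4 Proof of Theorem 3.6

An *epoch* uses a uniformly random chain $\{1,\dots,N\}=U_0\supset U_1\supset\dots\supset U_m$ with $|U_i|=\mu_iN$. It consists of $m$ two-round windows:

- In round $2i-1$, the set $U_{i-1}$ is available with cap $K_i$.
- In round $2i$, the complement of $U_i$ is available with cap $N$.

**Part (a).** Throughout, $\varepsilon$ is sufficiently small. Set
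$$m=\big\lfloor\tfrac12\log_2\log_2(1/\varepsilon)\big\rfloor,\qquad\mu_i=2^{-m(2^m-2^{m-i})},\qquad\mu=\mu_m .$$
Then $\mu=\varepsilon^{o(1)}$ and $\mu_i^2/\mu_{i-1}=2^{-m}\mu$ for every $i\ge1$. Let
$$K_i=\lceil2\mu_i^2G^2/\varepsilon\rceil,\qquad N=\lceil\varepsilon^{-2}\rceil/\mu,\qquad J=\lceil L\Delta/(m\varepsilon)\rceil .$$
Use $J$ independent epochs, so that $T=2mJ$. We have $R(\varepsilon)\le1$, $m\gtrsim\log\log N$, $K_i\le4\mu_i^2G^2/\varepsilon$, and $\sum_iK_i\le\mu N/4$.

*The clairvoyant server.* In window $i$, select a uniform $K_i$-subset of $U_i$ and give each member weight $\mu_i/K_i$. Then select everyone outside $U_i$, with weight $1/N$. The risk is at most $\mu_i^2G^2/K_i+s^2/N\le\varepsilon$. Thus $J_T(\varepsilon)\ge mJ\ge L\Delta/\varepsilon$, and $\mathcal E_T\le\varepsilon$.

*The masks.* Use the epochs as blocks in Case I, with $v=L\Delta/J\in[m\varepsilon/2,m\varepsilon]$. In each epoch take
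$$b_k=\frac{\zeta}{2\sqrt v}\Big[(\mathbf 1\{k\in U_m\}-\mu)z_0+z_k-\frac1N\sum_{l=1}^Nz_l\Big],$$
where $z_0,\dots,z_N$ are independent $\mathcal N(0,I_d/d)$ vectors, independent of the chains. Given the chain, the corresponding matrix $\Sigma$ lies in $\mathcal M_\zeta$. For $\sum_kc_k=1$,
$$c^\top\Sigma c=\frac{\zeta^2}4\Big[(c(U_m)-\mu)^2+\sum_k(c_k-1/N)^2\Big].\tag{11}$$

*The online server rarely reaches $U_m$.* Consider one epoch of the truncated run. Condition on earlier epochs, all Gaussian variables, and the algorithm's randomness. Answers to client $k$ depend on the current chain only through $\mathbf 1\{k\in U_m\}$, and they do not depend on later chains.

In round $2i-1$, the history is determined by $U_1,\dots,U_{i-1}$ and the membership bits of the clients already selected. Reveal the bits of newly selected clients one at a time. The unselected members of $U_m$ remain uniformly distributed among the unselected members of $U_{i-1}$.

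Members of $U_{i-1}$ were unavailable in the earlier even rounds of the epoch, so at least $\mu_{i-1}N/2$ of them are unselected. Each new selection therefore hits $U_m$ with conditional probability at most $2\mu/\mu_{i-1}$. These bounds sum to at most
$$\sum_i\frac{2\mu K_i}{\mu_{i-1}}\le\frac{8m\mu^2G^2}{2^m\varepsilon}=:\lambda=\varepsilon^{-1+o(1)}.$$
The number $X$ of distinct selected members of $U_m$ thus satisfies $\mathbb Ee^X\le e^{(e-1)\lambda}$, so $\Pr(X>3\lambda)\le e^{-\lambda}$. With probability at least $1-Je^{-\lambda}\ge1/2$, every epoch has $X\le3\lambda\le\mu N/4$.

*The views are blind.* On this event, take weights summing to one and supported on a view. If $c(U_m)\le\mu/2$, then (11) is at least $\zeta^2\mu^2/16$. Otherwise the numbers $c_k-1/N$, over the at most $3\lambda$ selected members of $U_m$, sum to at least $\mu/4$. By Cauchy–Schwarz, in either case
$$c^\top\Sigma c\ge\frac{\zeta^2\mu^2}{192\lambda}=\frac{2^m\zeta^2}{1536\,mG^2}\,\varepsilon\ge m\varepsilon\ge v .$$
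Apply Lemma B.2 conditionally on the sequence, and then average. Some sequence and some admissible instance give error $\gtrsim v\ge m\varepsilon/2$.

**Part (b).** For a large integer $m$, use one epoch with
$$N=(2m)^m,\quad\mu_i=(2m)^{-i},\quad K_i=|U_i|,\quad\zeta^2=N^2L\Delta,\quad\varepsilon=L\Delta/m .$$
A clairvoyant server reaches everyone in each window, with risk zero. Hence $\mathcal E_T\le\varepsilon$. Also $R(\varepsilon)=mN$, so $m\gtrsim\log R/\log\log R$.

Use one block, with $v=L\Delta$ and $\Sigma=\zeta^2(I-\mathbf 1\mathbf 1^\top/N)$. For weights summing to one, $c^\top\Sigma c=\zeta^2\sum_k(c_k-1/N)^2$. Every view that misses a client is therefore blind.

The instance is independent of the chain. So the single member of $U_m$ is selected in round $2i-1$ with probability at most $K_i/|U_{i-1}|=1/(2m)$, and it is never available in even rounds. It is missed with probability at least $1/2$. Lemma B.2 gives error $\gtrsim L\Delta=m\varepsilon$. ∎

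### B.5 Proof of Theorem 3.7

**The algorithm.** Put $v=2\varepsilon/\kappa_1$ and $h=\sqrt v/L$. Let $D$ be the least nonnegative integer with $2^D\sqrt v\ge\zeta$, and put $\zeta_l=\min\{\zeta,2^l\sqrt v\}$. Let $\bar\Lambda$ be the count in Lemma 3.3 for $(\zeta,v)$; it also serves for each $(\zeta_l,v)$.

Let $J$ be the largest multiple of $2^{D+1}$ with
$$(2\bar\Lambda+1)(D+1)J\le L\Delta/v.\tag{12}$$
We have $2^D\lesssim1+\zeta/\sqrt v$, and both $\bar\Lambda$ and $D+1$ are $\lesssim\log(2+\zeta^2/v)$. We can therefore choose $\varepsilon_0$, independently of $N$ and $p$, so that $J>0$ and $v\le G^2/16$. The left side of (12) is then at least half its right side.

Starting at $w_0=0$, take the steps $w_{i+1}=w_i-h\hat g_i/\|\hat g_i\|$ for $0\le i<J$, staying put if $\hat g_i=0$. The *level* of $i$ is the largest $l\le D$ such that $2^l$ divides $i$.

- At level $D$, obtain $\hat g_i$ by applying Collect$(\zeta,v)$ to the gradients at $w_i$.
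- At level $l<D$, apply Collect$(\zeta_l,v)$ to the vectors $\frac13(\nabla F_k(w_i)-\nabla F_k(w_{i-2^l}))$. Add three times the result to $\hat g_{i-2^l}$ to obtain $\hat g_i$.

In the second case, smoothness of $F_k$ puts these vectors within $\frac23L2^lh\le\zeta_l$ of their mean. Using $\lfloor E/2\rfloor$ queries at each point gives reports of variance at most $\frac69s^2$. So Lemma 3.3 applies.

Output a uniformly random point among the $J/2$ iterates with the smallest $\|\hat g_i\|$.

**Error.** Put $\delta_i=\|\hat g_i-\nabla F(w_i)\|$. When $l<D$, the index $i-2^l$ has a higher level than $i$. Thus $\hat g_i$ is a sum of at most $D+1$ estimates, and $\mathbb E\delta_i^2\lesssim(D+1)^2v$.

Smoothness gives $F(w_{i+1})\le F(w_i)-h\|\hat g_i\|+h\delta_i+Lh^2/2$. Hence, on every sample path,
$$\frac1J\sum_i\|\hat g_i\|\le\frac\Delta{Jh}+\frac1J\sum_i\delta_i+\frac{Lh}2 .$$
At each eligible output, $\|\hat g_i\|$ is at most twice this average. The mean of $\delta_i^2$ over the eligible outputs is at most twice its mean over all steps. Since $\Delta/(Jh)\lesssim\bar\Lambda(D+1)\sqrt v$, we conclude that
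$$\mathbb E\|\nabla F(\hat w)\|^2\lesssim\bar\Lambda^2(D+1)^2v,$$
which is the stated bound.

**Deadline.** Suppose the algorithm has not stopped by round $T$. Its calls cut $\{1,\dots,T\}$ into intervals that depend only on the sequence. By Lemma 3.3, the interval of a level-$l$ call contains at most $\bar\Lambda$ disjoint windows with $V_{\zeta_l}\le v$. This also holds for the unfinished call.

Use Lemma B.1 to cut each such interval into at most $2\bar\Lambda+1$ blocks, and give these blocks length $2^l$. There are at most $J/2^l$ calls of level $l$. By (12), the lengths sum to at most $L\Delta/v$.

The conditions of Case II hold and all views are blind. Lemma B.2 gives $\mathrm{OPT}^\circ_T\ge\kappa_1v=2\varepsilon$, a contradiction. ∎

### B.6 Proof of Corollary 4.1

The empirical state frequencies of a finite irreducible chain concentrate exponentially. By Borel–Cantelli, almost surely they converge to $\pi$ uniformly over windows $W\subseteq\{1,\dots,T\}$ with $|W|\ge T^{1/3}$.

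Let $r^*$ attain $H^*$. In such a window, divide the occurrences of each state among its feasible sets in the proportions that realize $r^*$. This gives counts $n_k=(1+o(1))|W|r_k^*$. Since $\Sigma p=0$, the weights $c=p$ have risk $(1+o(1))s^2H^*/|W|$.

Conversely, take any design whose risk tends to zero. By (3), $q\to p$ and the risk is at least $s^2\sum_kq_k^2/y_k$. Moreover, $y/|W|$ lies within $o(1)$ of $\mathcal R$. Lower semicontinuity of $H$ now gives, uniformly over these windows,
$$V_\zeta(W)=(1+o(1))\,s^2H^*/|W| .$$

Enlarging a window cannot increase $V_\zeta$, so shorter windows are not $\varepsilon$-good when $\varepsilon$ is of order $T^{-1/2}$. For such $\varepsilon$, it follows that $J_T(\varepsilon)=(1+o(1))\,T\varepsilon/(s^2H^*)$. Substituting in Definition 3.2 proves the corollary. ∎
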